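# Infinitely Many Clusters From Finitely Many Points: Undecidability in the PART Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the projective adaptive resonance theory (PART) algorithm of Cao and Wu, each template tracks the inputs that it learns. We ask whether the algorithm forms finitely many clusters when a finite list of points is presented cyclically. We assume an unlimited clustering layer, a learning rate strictly between 0 and 1, and that ties go to the oldest node. In dimension one the answer is yes, and learning stabilizes. In dimension two, an explicit list of eight points produces infinitely many clusters for suitable parameters. In every dimension at least two and for all parameter values, the question is undecidable, even for lists on which small input noise has no effect. Hence no computable function of the list length bounds the number of clusters when it is finite. We also show that every run on a finite data set is a legal play of the Tower of Hanoi, so that the number of clusters grows at most polylogarithmically in time.**

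***Index Terms*—Adaptive resonance theory, category proliferation, data clustering, stability of learning, undecidability.**

## I. Introduction

A clustering algorithm that opens new clusters on demand relieves its user of choosing their number. In return, it must be shown to stop opening them. This is one of Moore's two conditions for stable learning [18], [2]: templates should not cycle, and endless presentation of the data should produce only finitely many clusters.

Stability is a central aim of adaptive resonance theory (ART). Grossberg [15] observed that competitive learning with a fixed set of nodes can recode its inputs forever. ART1 [5] and Fuzzy ART [6] prevent recoding by letting each template component change in one direction only. For a class of ART1 networks, Georgiopoulos *et al.* [12] proved that the number of list presentations needed is at most the number of distinct pattern sizes.

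Cao and Wu [3] designed projective ART (PART) to find clusters in subspaces, and in [4] they derived its learning rules from a system of differential equations. A PART node has a dimension set, which can only shrink, and a template, which moves toward each input that the node learns. In [4] they report that categories settled within a few iterations in their simulations, and they identify the shrinking of dimension sets as a stabilizing factor. They leave open how the tracking of inputs affects the convergence of templates.

Tracking raises a more basic question, which to our knowledge has not been studied. A node can drift away from the point that created it, and that point can then create another node. *Does PART form only finitely many clusters on a finite data set?* We assume an unlimited clustering layer, a learning rate in $(0,1)$, and that ties go to the oldest node. Our answers are as follows.

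a) In dimension one, cyclic presentation always yields finitely many clusters and convergent templates.

b) In dimension two, for suitable parameters, a list of eight points yields $\log_3M+O(1)$ clusters after $M$ passes.

c) In every dimension $m\ge2$ and for all parameter values, it is undecidable whether cyclic presentation of a given list yields finitely many clusters.

d) For any finite data set and any order of presentation, the number of clusters after $t$ trials is at most polylogarithmic in $t$.

e) Under independent uniform sampling, four suitably spaced points on a line yield infinitely many clusters almost surely.

The closest hardness results that we know for learning algorithms are the PSPACE-hardness theorems for $k$-means [19] and online gradient descent [7]. In those constructions the dimension grows with the computation. In c) the dimension, the parameters and the set of points are fixed, and only the number of repetitions of one block of the list varies.

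Several of our tools come from elsewhere. The source of undecidability is Conway's FRACTRAN [9]. Gillibert [13] and Bartholdi and Mitrofanov [1] proved undecidability for groups generated by automata. The device of storing an integer as a run of letters, and letting an automaton consume several copies of the word, appears in [1]. The description of Hanoi moves by automata is due to Grigorchuk and Šunić [14]. The counting argument for d) adapts the halving method of Szegedy [20] and of Chen and Shen [8]. Our main work is to make the fixed learning rule of PART carry out such a computation in the plane, from a list that cannot react to the state of the network.

Section II fixes the model, and Section III states the main results. The main theorem is proved in Section IV. Section V examines the assumptions and proves e). The example b) is worked out in the Appendix.

## II. Discrete Model of PART

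We study the algorithm of [4, Appendix A]. Its parameters are the dimension $m$, the vigilance $\rho\in\{1,\dots,m\}$, the distance parameter $\sigma>0$, a constant $L>1$ and the learning rate $\alpha$. Nodes of the clustering layer $F_2$ are numbered $1,2,\dots$ in order of commitment, and a node with a smaller number is called *older*. Initially no node is committed.

A committed node $j$ has a template $w_j\in\mathbb R^m$ and a dimension set $D_j\subseteq\{1,\dots,m\}$. Its bottom-up weights equal $L/(L-1+|D_j|)$ on $D_j$ and vanish elsewhere. For an input $x\in\mathbb R^m$, put

$$X_j(x)=\{i\in D_j:|x_i-w_{ji}|\le\sigma\},\qquad T_j(x)=\frac{L\,|X_j(x)|}{L-1+|D_j|}.\tag{1}$$

Node $j$ is *eligible* if $|X_j(x)|\ge\rho$. The search and reset process ends at an eligible node $J$ with the largest $T_J(x)$. This node *wins* the trial and learns by

$$D_J\leftarrow X_J(x),\qquad w_J\leftarrow(1-\alpha)w_J+\alpha x.\tag{2}$$

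If no node is eligible, a new node wins and is committed with template $x$ and dimension set $\{1,\dots,m\}$.

Unless stated otherwise, we assume the following.

(H1) The layer $F_2$ never runs out of noncommitted nodes.

(H2) Among eligible nodes with the largest $T_j(x)$, the oldest wins.

(H3) $0<\alpha<1$.

Assumption (H1) is the idealized architecture of [4]. The algorithm there does not specify how to break ties, and (H2) is the usual ART convention [6]. Section V discusses its role. The learning rate $1-e^{-1/\gamma}$ derived in [4] always satisfies (H3).

Let $n(t)$ be the number of committed nodes after $t$ trials. *Cyclic presentation* of a finite list repeats the list forever, and each pass is an *epoch*. A list may contain a point more than once.

Three facts follow from (1) and (2).

(F1) Just after $J$ learns $x$, we have $X_J(x)=D_J$.

(F2) The function $\theta(d)=Ld/(L-1+d)$ is strictly increasing. We have $T_j(x)\le\theta(|X_j(x)|)$, with equality if $X_j(x)=D_j$.

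(F3) If $x$ is presented $k$ times in a row, one node wins all $k$ trials. The effect is that of one trial with learning rate $1-(1-\alpha)^k$.

For (F3), note that after the first trial the winner is eligible, its value $T_J(x)$ has not decreased, and no other node has changed.

## III. Main Results

Our first lemma identifies the combinatorial structure of a run. Suppose that all inputs belong to a finite set $\mathcal X$. The *type* of a committed node $j$ is the family $(X_j(x))_{x\in\mathcal X}$. Part a) below says that PART obeys the rules of the Tower of Hanoi, with types as pegs and older nodes as smaller disks.

**Lemma 3.1:** Let $|\mathcal X|=N$ and $p=(2N)^m$. For any order of presentation, the following hold.

a) There are at most $p$ types. When a node wins, no older node has the type that the winner has just before the trial, or the type that it has just after.

b) At most $F(p,k)=\sum_{i=0}^{p-1}\binom ki$ different nodes win in any $2^k$ consecutive trials. In particular,

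$$n(t)\le(1+\lceil\log_2t\rceil)^{p-1}.\tag{3}$$

*Proof:*

a) As $w$ increases through $\mathbb R$, each point of $\mathcal X$ enters and leaves the set $\{x\in\mathcal X:|x_i-w|\le\sigma\}$ once. This set is empty at both ends, so it takes at most $2N$ values, including the empty one. Hence there are at most $p$ types.

By (F1), $D_j=\bigcup_xX_j(x)$, so the type determines eligibility and $T_j$ for every input. Let $J$ win $x$. An older node with the previous type of $J$ would have tied with $J$ and won. An older node $j$ with the new type of $J$ would satisfy $X_j(x)=D_j=D_J^{\rm new}$. It would be eligible, so $J$ would not be a new node, and $T_j(x)\ge T_J(x)$ by (F2). Again $J$ would not have won.

b) We prove a stronger claim by induction on $k$. Let $\mathcal N$ be a set of nodes, each of which wins during a window of $2^k$ trials. If all the types that these nodes have during the window lie in a set of size $q$, then $|\mathcal N|\le F(q,k)$.

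This is clear if $q=0$ or $k=0$. Otherwise, let $A$ and $B$ consist of the members of $\mathcal N$ that win in the first and in the second half of the window. If one of these sets contains the other, then $|\mathcal N|\le F(q,k-1)\le F(q,k)$. If not, let $j$ be the oldest node in their symmetric difference.

Suppose that $j\in A\setminus B$. Then $j$ has a constant type throughout the second half. The nodes of $B\setminus A$ are younger than $j$, so by a) they avoid this type throughout that half. Therefore

$$|\mathcal N|=|A|+|B\setminus A|\le F(q,k-1)+F(q-1,k-1)=F(q,k).$$

Suppose instead that $j\in B\setminus A$. Then $j$ is older than a node that wins in the first half, so $j$ was committed before the window began. The same argument applies with the halves exchanged.

Finally, (3) follows from $F(p,k)\le(1+k)^{p-1}$. ∎

Thus new clusters become extremely rare. The main theorem concerns whether they cease. We write $UV^\nu$ for the list $U$ followed by $\nu$ copies of the list $V$.

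**Theorem 3.2:** Assume (H1)–(H3), and fix $m,\rho,\sigma,L$ and $\alpha$.

i) Let $m=1$. Under cyclic presentation of any finite list, only finitely many nodes are committed. Each position of the list is won by the same node in all sufficiently late epochs, and the templates at the ends of epochs converge.

ii) Let $m\ge2$. There are finite lists $U,V$ of rational points in $\mathbb R^m$ such that the set

$$H=\{\nu\ge1:\ n(t)\text{ is bounded under cyclic presentation of }UV^\nu\}$$

is not recursive.

iii) The lists in ii) can be chosen together with an $\varepsilon>0$ having the following property. For every $\nu$, the sequence of winners is unchanged if the input of each trial is displaced arbitrarily by less than $\varepsilon$ in the maximum norm.

The proof occupies Section IV.

**Remark 3.3:** In the runs constructed for ii), no node ever loses a dimension, so the monotonicity of the dimension sets gives no protection. By iii), the result does not depend on exact arithmetic, and the points of each list can be made pairwise distinct. The computation stores its information in a growing number of nodes, each of which is needed only to a fixed precision.

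**Corollary 3.4:** Assume (H1)–(H3), and fix the parameters with $m\ge2$. There is no computable function $B$ such that every rational list of length $N$ which commits finitely many nodes under cyclic presentation commits at most $B(N)$ nodes.

*Proof:* In Section IV, $H$ is the set of $\nu$ for which the iteration of a computable map $g$ stops. Step 3 there shows that more than $j$ nodes are committed if $g^j(\nu)$ is defined. Given $B$, we could therefore decide whether $\nu\in H$ by iterating $g$ at most $B(|U|+\nu|V|)$ times. ∎

**Remark 3.5:** An implementation has a finite $F_2$ layer and sends the overflow to an outlier node. It agrees with our model until the first overflow. For $m\ge2$, it is therefore undecidable whether some finite layer is large enough to avoid overflow forever on a given list.

## IV. Proof of Main Theorem

Part i) rests on monotonicity. For ii), we park the templates near a few widely separated points, called pegs, and regard the peg of a node as the state of a finite automaton. An instruction is obeyed by the oldest node able to accept it, so each node receives only the instructions that all older nodes have let through. We arrange that each node performs one step of a FRACTRAN computation on this stream.

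There are two difficulties. First, the list cannot see the ages of the nodes. We compare ages by a test whose outcome survives as a small displacement of a template, and we read this displacement later. Second, the points that would carry a node along a path are presented even when that node is absent, and they would then commit unwanted nodes along the path. We send a younger node with it to win those points. Some additional nodes are still committed on the pegs, so the automaton must work from every initial state.

Let $m\ge2$. We identify $(s,h)\in\mathbb R^2$ with the point

$$\sigma\,(s-h,\ s+h,\ \dots,\ s+h)\in\mathbb R^m,$$

call $h$ its height, and use the norm $\|(s,h)\|=|s|+|h|$. Consider a node with full dimension set whose template differs from the input by $(s,h)$. It matches all coordinates exactly when $|s|+|h|\le1$, and we then say that it is *within reach*. It matches no coordinate if $|s|>|h|+2$, and we then call it *remote*. As long as all dimension sets are full, we obtain the following rule for every $\rho$ and $L$.

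(R) If some node is within reach, the oldest such node wins and keeps all its dimensions. If all nodes are remote, a new node is committed.

Every trial below falls under one of these two cases.

Fix $k$ such that $\beta=(1-\alpha)^k\le1/100$, and note that $\beta>0$. From now on, to *present* a point means to present it $k$ times. By (F3), the winner of $x$ moves from $w$ to $x+\beta(w-x)$, and so ends within $\beta$ of $x$.

We use the following observation twice. Let $e$ be a horizontal or vertical unit vector, and let $1/2\le\gamma\le3/4$.

(S) If a node within $\beta$ of $y+\gamma e$ wins $y$, its new distance from $y+e$ is at most $1-\beta/4$. If a node within $\beta$ of $y-\gamma e$ wins $y$, its new distance from $y+e$ is at least $1+\beta/4$.

Indeed, the two distances are within $\beta^2$ of $1-\beta\gamma$ and $1+\beta\gamma$, respectively.

For $q$ in a finite set of integers, the *peg* $q$ is the point $P_q=(10q,0)$. We also write $P_q(h)=(10q,h)$. A node *rests* on $q$ if its template is within $\beta$ of $P_q$. The *lane* is the line of height $3/2$. Resting nodes are out of reach of all its points. To *walk* along a segment is to present its points at spacing $1/2$, both ends included.

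**Lemma 4.1:** Let $S$ be a set of pegs, and let $q,q'\in S$ be distinct. There is a finite list, the *command* $(S,q,q')$, with the following effect on every state in which all nodes rest and have full dimension sets.

a) A new node is committed on each empty peg of $S$. One more is committed on $q$ if $q$ then holds exactly one node. No other nodes are committed.

b) If the oldest node on the pegs of $S$ rests on $q$, it moves to $q'$. Apart from this move, every node ends at rest on its own peg.

Moreover, there is a $\mu>0$, independent of the state, such that in each trial either all nodes are remote, or the winner is within $1-\mu$ of the input and all older nodes are at distance at least $1+\mu$.

*Proof:* The list has four stages.

*Stage 1 (lifting).* Present $P_r$ for each $r\in S$. The oldest node on $r$ wins and stays at rest. If $r$ is empty, all nodes are remote and a new one is committed there. Now let $u$ be the oldest node on $q$. Present $P_q(3/4)$ and $P_q(3/2)$. Both are won by $u$.

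*Stage 2 (comparing ages).* For each $r\in S\setminus\{q\}$ in turn, walk $u$ along the lane to $P_r(3/2)$ and present

$$P_r(3/4),\qquad P_r(7/4),\qquad P_r.$$

Let $v$ be the oldest node on $r$. The first point, which we call a *test*, is won by the older of $u$ and $v$. By (S) with $e=(0,1)$, in either case only $u$ is within reach of the second point. The third point is out of reach of $u$ and is won by $v$, which is then at rest again. The next walk starts from $P_r(3/2)$. After the last test, walk $u$ to $z_0=P_{q'}(3/2)$.

The node $u$ is the oldest on the pegs of $S$ exactly when it wins every test.

*Stage 3 (reading the outcome).* Let $y_1,y_2,\dots$ be the tests in order. Suppose that $u$ wins all tests after $y_i$. The points that it wins after $y_i$ in Stage 2 then form a fixed sequence, of length $\ell_i\ge1$ say. Its final position is therefore $\Phi_i(w')$, where $w'$ is its position just after $y_i$ is presented and $\Phi_i$ is an affine map with linear part $\beta^{\ell_i}$. We have $\ell_i\le\ell_1$. Put $\lambda=\beta^{\ell_1}$.

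Fix one initial state in which $u$ wins every test, and let $w^*$ be the final position of $u$ in that run. For each $i$, the point $w^*$ is the image under $\Phi_i$ of a point within $\beta$ of $y_i$.

Now consider any initial state, and let $w$ be the final position of $u$. If $u$ wins every test, then $\|w-w^*\|\le2\beta\lambda$. Otherwise, let $y_i$ be the last test that it loses. Just after this test, $u$ is within $\beta$ of $y_i+(0,3/4)$. Hence

$$w-w^*=\beta^{\ell_i}\big((0,3/4)+\delta\big),\qquad\|\delta\|\le2\beta,$$

and $w$ is higher than $w^*$ by at least $\lambda/2$. The point

$$z^*=w^*-(0,\,1-\lambda/4)$$

is thus at distance at most $1-\lambda/8$ from $w$ in the first case, and at least $1+\lambda/4$ in the second. It lies within $2\beta$ of $P_{q'}(1/2)$.

Present $z^*$ and $P_{q'}$. If $u$ won every test, it wins both points and comes to rest on $q'$. Otherwise the oldest node on $q'$ wins both, and $u$ remains within $\beta$ of $z_0$.

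*Stage 4 (escorting $u$ back).* Present $P_q$, and call the winner $v$. It is the oldest node left on $q$. If there is none, all nodes are remote and $v$ is new. In either case $v$ is younger than $u$.

Let $e$ be the unit vector from $P_{q'}$ toward $P_q$. Present $P_q(3/4)$, walk from $P_q(3/2)$ to $z_0+\frac32e$, and present $z_0+\frac54e$. These points are out of reach of $u$, and $v$ wins them all.

Put $z_i=z_0+ie/2$, and define $I$ by $z_I=P_q(3/2)$. For $i=1,\dots,I$, present $z_i$ and then $z_i+e$. By induction, just before $z_i$ is presented, $v$ is within $\beta$ of $z_i+\gamma e$, where $\gamma=3/4$ for $i=1$ and $\gamma=1/2$ otherwise. At the same moment $u$, unless it rests on $q'$, is within $\beta$ of $z_i-e/2$. There are two cases.

- If $u$ is in the lane, it wins $z_i$, being older than $v$. By (S) it is then out of reach of $z_i+e$, which $v$ wins.
- If $u$ rests on $q'$, then $v$ wins $z_i$, and by (S) it also wins $z_i+e$.

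Next, walk from $z_I+\frac32e$ down to $P_q+\frac32e$, and from there to $P_q$. These points are at distance at least $3/2$ from $z_I$, so $u$ is out of reach. Any resting nodes within reach are on $q$ and are younger than $v$. Hence $v$ wins all these points and comes to rest on $q$.

Finally, present $P_q(3/4)$ and $P_q$. If $u$ is in the lane, it wins both and returns to $q$. Otherwise $v$ wins both. This proves a) and b).

Apart from the uses of (S) and the point $z^*$, every distance that decided a winner differs from 1 by at least $1/5$. During the $k$ repetitions of a point, the winner only comes closer and the older nodes do not move. Since $\lambda\le\beta$, we may take $\mu=\lambda/8$. ∎

A *filter* over a finite alphabet has a finite state set $Q$ and, for each letter $\xi$, a nonempty set $S_\xi\subseteq Q$ and a map $f_\xi:S_\xi\to S_\xi$. On reading $\xi$ in a state $q\in S_\xi$, it *absorbs* the letter and moves to $f_\xi(q)$. In any other state it *passes* the letter and does not move. The requirement $f_\xi(S_\xi)\subseteq S_\xi$ reflects (F1).

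A finite list of positive fractions defines a partial map $g$ on the positive integers. Namely, $g(\nu)$ is the first integer among the products of $\nu$ with the fractions, and it is undefined if none of the products is an integer. We use Conway's theorem [9] (see also [10, Section 2]): *for a suitable list, the set of $\nu$ for which some iterate $g^j(\nu)$ is undefined is not recursive.* Fix such a list.

We say that a stream over $\{a,b,c,d\}$ *carries* $\nu$ if it consists of a finite word followed by endless repetition of $cd(ab)^\nu$.

**Lemma 4.2:** There is a filter with the following property. Started in any state on any stream carrying $\nu$, it passes a stream carrying $g(\nu)$ if $g(\nu)$ is defined, and it passes only finitely many letters otherwise.

*Proof:* Let $K\ge3$ be a common multiple of the denominators. On each residue class $r$ modulo $K$, either $g$ is undefined or $g(\nu)=\kappa_r\nu/K$ for a positive integer $\kappa_r$.

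The states are listed below. In $C_r$ the index is any residue modulo $K$. In $M_{r,l}$ it is a residue for which $\kappa_r$ is defined. The index $i$ satisfies $1\le i\le\max_r\kappa_r$.

| State | Letter passed | Transitions |
|---|---|---|
| $C_r$ | none | $b\to C_{r+1}$; $c\to M_{r,1}$ if $\kappa_r$ is defined, and $c\to C_0$ otherwise |
| $M_{r,1}$ | none | $d\to M_{r,2}$ |
| $M_{r,2}$ | $c$ | $d\to M_{r,3}$ |
| $M_{r,3}$ | none | $c\to M_{r,4}$ |
| $M_{r,4}$ | $d$ | $c\to E_{\kappa_r,0}$ |
| $E_{i,0}$ | $a$ | $b\to E_{i,1}$ |
| $E_{i,1}$ | none | $a\to E_{i,2}$ |
| $E_{i,2}$ | $b$ | $a\to E_{i,3}$ |
| $E_{i,l}$, $3\le l\le K$ | none | $b\to E_{i,l+1}$, where $E_{i,K+1}=E_{i,0}$ |

In addition, $c$ takes every $E_{i,l}$ to $E_{i-1,l}$ if $i>1$, and to $C_0$ if $i=1$. All remaining letters are absorbed without a change of state. No state that passes a letter is entered by absorbing that letter, so this is a filter.

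Whatever its state when the periodic part of the stream begins, the filter eventually enters $C_0$ on a letter $c$. From then on it reads copies of the block $d(ab)^\nu c$. The first block computes $r=\nu\bmod K$. If $\kappa_r$ is undefined, the filter returns to $C_0$ and never passes another letter.

Otherwise, it passes $c$ during the second block, nothing during the third and $d$ during the fourth. It is then in $E_{\kappa_r,0}$. The next $\kappa_r$ blocks contain $Kg(\nu)$ pairs $ab$. In each group of $K$ pairs, the filter passes the $a$ of the first pair and the $b$ of the second. It therefore passes $(ab)^{g(\nu)}$ and returns to $C_0$, after which the cycle repeats. ∎

*Proof of Theorem 3.2:*

**Step 1)** We prove i). When $m=1$, the winner is the oldest node within $\sigma$ of the input. Put $\varphi_x(w)=(1-\alpha)w+\alpha x$ if $|w-x|\le\sigma$, and $\varphi_x(w)=w$ otherwise. This map is nondecreasing, because it sends $[x-\sigma,x+\sigma]$ increasingly into itself and fixes all other points.

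Let the list be $x_1,\dots,x_N$. We show by induction on $j$ that each committed node $j$ wins a fixed set $R_j$ of positions in all late epochs. Suppose that this holds for the older nodes. In late epochs, $w_j$ is transformed by the composition of the maps $\varphi_{x_i}$ with $i\notin R_1\cup\dots\cup R_{j-1}$. The composition is nondecreasing, so the values of $w_j$ at the ends of these epochs are monotone. They are bounded and hence converge. The values of $w_j$ just before a given position $i$ are also monotone, so they are eventually all inside or all outside $[x_i-\sigma,x_i+\sigma]$. This completes the induction.

Suppose that infinitely many nodes are committed. The sets $R_j$ are disjoint, so there is a $j_0$ with $R_j=\emptyset$ for all $j>j_0$. Choose a node $j>j_0$ committed after nodes $1,\dots,j_0$ have settled on their sets, and let $i$ be the last position that $j$ ever wins. Then $i\notin R_1\cup\dots\cup R_{j-1}$, and by (F1) node $j$ remains eligible for $x_i$. It therefore wins position $i$ in all late epochs, a contradiction.

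**Step 2)** Let $m\ge2$. We realize the filter of Lemma 4.2 in PART. Take one peg for each state $q\in Q$, and a spare peg $\hat q$ for each state. For a letter $\xi$, let $S_\xi^+$ consist of $S_\xi$ and all the spare pegs. Extend $f_\xi$ arbitrarily to a map $Q\to S_\xi$. Let $W_\xi$ be the concatenation of the commands

$$(S_\xi^+,q,\hat q)\quad(q\in S_\xi),\qquad\text{followed by}\qquad(S_\xi^+,\hat q,f_\xi(q))\quad(q\in Q).$$

Once the first command has filled the empty pegs of $S_\xi^+$, the oldest node on $S_\xi^+$ stays the same throughout $W_\xi$. By Lemma 4.1, it is the only node that can change its peg. If it starts on $q\in S_\xi$, it ends on $f_\xi(q)$. If it starts on a spare peg, it ends on a peg of $Q$. We say that this node absorbs $\xi$.

Put $U=W_cW_d$ and $V=W_aW_b$. Cyclic presentation of $UV^\nu$ encodes a stream $\Omega_0$ that carries $\nu$. Let $\Omega_j$ be the subsequence of letters absorbed by nodes younger than $j$. If $\Omega_{j-1}$ is nonempty, then node $j$ is committed, and $\Omega_j$ is what the filter passes on reading $\Omega_{j-1}$ from the peg on which $j$ was committed. If that peg is spare, node $j$ absorbs the first letter and acts as the filter afterward. In either case Lemma 4.2 applies.

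**Step 3)** If $g^j(\nu)$ is defined, then by induction $\Omega_j$ carries $g^j(\nu)$. In particular, more than $j$ nodes are committed. So $n(t)$ is unbounded if all iterates are defined.

If some iterate is undefined, then some $\Omega_j$ is finite. After a certain time, no node younger than $j$ changes its peg. By Lemma 4.1 a), a node is committed on a peg only if that peg holds at most one node. Each peg therefore receives at most two further new nodes younger than $j$, and $n(t)$ is bounded.

Thus $H$ is Conway's nonrecursive set.

**Step 4)** It remains to prove iii) and to make the points rational. Let $\mu\le1$ be a common margin in Lemma 4.1 for the finitely many commands used. Displace every input by less than $\sigma\mu/2$ in the maximum norm of $\mathbb R^m$.

As long as the winners agree with those of the original run, each template is displaced by less than $\sigma\mu/2$, since it is a convex combination of inputs. Each quantity $|x_i-w_{ji}|$ then changes by less than $\sigma\mu$. The original winner still matches all coordinates, every older node still fails in some coordinate, and a remote node still matches none. By induction, the winners agree forever.

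We may therefore replace the points of $U$ and $V$ by rational points within $\sigma\mu/4$ of them, and take $\varepsilon=\sigma\mu/4$. ∎

## V. Discussions

Theorem 3.2 concerns the discrete algorithm, and ties are essential to it. The analysis of the differential equations in [4, Theorem 3.2] assumes that the largest $T_j$ is unique, so it does not cover our runs. Without ties, the number of nodes has a simple bound.

**Proposition 5.1:** Suppose that the inputs belong to a set of $N$ points, and that in no trial do two eligible nodes share the largest $T_j$. Then $n(t)\le N(m-\rho+1)$.

*Proof:* Label each node by the last input that it learned and the size of its dimension set. Suppose that a winner $J$ acquires the label $(x,d)$ of another node $j$. By (F1), node $j$ was eligible, so $J$ is not new. By (F2), $T_j(x)=\theta(d)\ge T_J(x)$, which contradicts the uniqueness of the maximum. Hence the labels are distinct. ∎

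Ties cannot be dismissed as exceptional, however. The quantity $T_j$ takes only finitely many values, and when $\rho=m$ any two eligible nodes tie. Section V of [4] suggests committing a new node when raising the vigilance fails to resolve a tie. Under that rule, the list $0,4,2$ with $m=1$ and $\sigma=3$ commits a node in every trial. Assumption (H2) replaces such linear growth by the bound (3).

Our construction also needs a template to retain a trace of its past, that is, $\beta>0$. For $\rho=m$, PART is the leader algorithm [16] with moving leaders. In this case the trace is indispensable.

**Proposition 5.2:** Assume (H1) and (H2), and let $\alpha=1$ and $\rho=m$. Cyclic presentation of a finite list commits only finitely many nodes.

*Proof:* We use induction on the length $N$ of the list, allowing any finite initial set of nodes. The case $N=0$ is trivial.

Let $x(t)$ be the input of trial $t$. Let $t^+\le t+N$ be the first later trial whose input is within $\sigma$ of $x(t)$ in the maximum norm. The map $t\mapsto t^+$ induces a map on the residues modulo $N$, and this map has a cycle $Z$. The trials with residue in $Z$ are covered by finitely many chains $t,t^+,t^{++},\dots$, since each such trial after the first epoch equals $s^+$ for an earlier such trial $s$.

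A node that wins trial $t$ has template $x(t)$. It is ineligible strictly between $t$ and $t^+$, and it is eligible at $t^+$. The index of the winner is therefore nonincreasing along each chain, and so it is eventually constant. From some time on, finitely many nodes win all trials with residue in $Z$ and are ineligible in all other trials. Delete these nodes and the positions in $Z$. What remains is a run on a shorter list. ∎

The stability in dimension one depends on the cyclic order. The next result applies, for example, to the set $\{0,2,4,6\}$ with $m=1$ and $\sigma=3$.

**Proposition 5.3:** Assume (H1)–(H3). Suppose that a finite data set contains points $y_1,y_2,y_3,y_4$ with $\|y_i-y_{i+1}\|_\infty<\sigma$ for $i=1,2,3$. Suppose also that $y_1$ and $y_3$ differ by more than $\sigma$ in more than $m-\rho$ coordinates, and likewise $y_2$ and $y_4$. If inputs are drawn independently and uniformly from the data set, then $n(t)\to\infty$ almost surely.

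*Proof:* Put $\bar y_1=y_3$, $\bar y_2=y_4$, $\bar y_3=y_1$ and $\bar y_4=y_2$. Call a node *docked* at $y_i$ if its template is within $\delta$ of $y_i$ in the maximum norm. Choose $\delta>0$ so small that such a node is ineligible for $\bar y_i$, and matches $y_i$ and its neighbors in the sequence on all of its dimensions. Templates stay in the convex hull of the data. By (F3), there is therefore a $k$ such that $k$ presentations of $y_i$, which we call a *push* to $y_i$, dock the winner there.

Consider a state with $n$ nodes. Rank the docked nodes by decreasing $|D_j|$, and then by age, oldest first. Assume for the moment that no undocked node wins. We claim that fewer than $4^i$ pushes can gather the $i$ highest ranked nodes at any one of the four points, with no other node winning.

The $i$th node needs at most three steps between neighbors. Before a step to $y$, gather the $i-1$ higher nodes at $\bar y$, and then push to $y$. By (F2), the $i$th node wins, and it keeps its dimensions. After its last step, gather the higher nodes at the destination. This takes at most $4(4^{i-1}-1)+3<4^i$ pushes, which proves the claim by induction.

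Now gather all docked nodes at $y_3$ and push to $y_1$. Either a new node is committed, or an undocked node wins at some stage. In the latter case the number of docked nodes increases, and we start again. Thus, from every state with $n$ nodes, some sequence of at most $k(n+1)4^n$ inputs commits a new node. Its probability has a positive lower bound that depends only on $n$ and the data set. So, almost surely, $n(t)$ does not stay equal to $n$ forever. ∎

Finally, the exponent in (3) must be allowed to depend on the data set.

**Proposition 5.4:** Assume (H1)–(H3), and let $m\ge2$. For each integer $d\ge1$, there is an input sequence taking finitely many values such that $n(t)\ge c(\log t)^d$ for some $c>0$ and all large $t$.

*Proof:* Use $d+2$ pegs as in Section IV, and regard the noncommitted nodes as large disks at the bottom of peg 1. To make a legal Hanoi move from $q$ to $q'$, present $P_q$ and $P_q(3/4)$, walk from $P_q(3/2)$ to $P_{q'}(3/2)$, and present $P_{q'}(3/4)$ and $P_{q'}$. A node is committed when it is first moved. The Frame–Stewart algorithm [11], [17] transfers $n$ disks in $2^{O(n^{1/d})}$ moves. Transfer the top $n$ disks to peg 2 and back, for $n=1,2,\dots$ in turn. ∎

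This last sequence is not cyclic, and we do not know whether a cyclic list can make $n(t)$ grow faster than logarithmically. We have also not settled the case $\alpha=1$ with $\rho<m$, in which nodes with different dimension sets compete for the same inputs.

## Appendix: An Example With Eight Points

Take $m=\rho=2$, $\sigma=50$ and $\alpha=0.9$. Present cyclically the list

$$(40,40),\ (80,-13),\ (0,0),\ (80,20),\quad(120,60),\ (160,7),\ (80,20),\ (160,40).$$

We show that the number $n$ of nodes after $M$ epochs satisfies

$$\log_3(2M)<n<\log_3(2M)+5.\tag{4}$$

The argument uses only $0.09\le\beta\le0.1$, where $\beta=1-\alpha$. By (F3), it also applies to the value $\alpha=0.1$ suggested in [4] if each point is repeated 22 times.

Here we use the original coordinates and the maximum norm. The pegs are $P_0=(0,0)$, $P_1=(80,20)$ and $P_2=(160,40)$. A node rests on a peg if it is within 5 of it. Every winner ends within 5 of its input. Suppose that all nodes rest, and let $u$ be the oldest node on $P_0$ or $P_1$.

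Step 1) The point $(40,40)$ is won by $u$. Its second coordinate becomes at most $40-35\beta<37$ if it came from $P_0$, and at least $40-25\beta>37$ if it came from $P_1$. In the very first trial, node 1 is committed at $(40,40)$, and we count it as coming from $P_1$.

Step 2) The point $(80,-13)$ reaches the square $[30,130]\times[-63,37]$. It is won by $u$ if $u$ came from $P_0$. Otherwise it is won by the oldest node left on $P_1$, or by a new node if there is none.

Step 3) The point $(0,0)$ is out of reach of the winner of Step 2. It is won by $u$ if $u$ came from $P_1$. Otherwise it is won by the oldest node left on $P_0$, or by a new node if there is none.

Step 4) The point $(80,20)$ takes the winner of Step 2 to $P_1$.

The first four points thus move the oldest node on $P_0$ or $P_1$ to the other of these pegs. They commit new nodes only on pegs that would otherwise be empty. Call this operation $a$. The last four points are the translates of the first four by $(80,20)$, and they perform the same operation, $b$, on $P_1$ and $P_2$. In both operations the third peg is out of reach. These are the moves of the Tower of Hanoi with three pegs in a row [17].

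For a node that receives $a$ and $b$ alternately, the pair consisting of its peg and the next operation runs through the cycle

$$(P_0,a)\to(P_1,b)\to(P_2,a)\to(P_2,b)\to(P_1,a)\to(P_0,b)\to(P_0,a).$$

The node passes $a$ at $(P_2,a)$ and $b$ at $(P_0,b)$. So it passes every third operation, and those that it passes again alternate. In particular, no template converges.

Of the first $2M$ operations, between $\lfloor2M/3^j\rfloor$ and $\lceil2M/3^j\rceil$ pass the $j$ oldest nodes. Hence $n>j$ whenever $3^j\le2M$, which gives the lower bound in (4). For $j=\lceil\log_3(2M)\rceil$, at most one operation moves a node younger than $j$. There are then at most four such nodes, one for each peg and one to refill the peg vacated by that move. This gives the upper bound.
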